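# Optimal Recovery of Global Coordinates for Polyhedral Data of Mixed and Unknown Dimensions

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study the recovery of global coordinates from samples of a curved isometric image of a connected polyhedron $C$ whose pieces may have different dimensions. We attach a rational exponent $\alpha$ to $C$ and give a semidefinite alignment algorithm that uses no information about dimensions. With a suitable bandwidth, its error is $O((\varepsilon+\sqrt\sigma)^\alpha)$ for sample spacing $\varepsilon$ and noise level $\sigma$. When the dimension of the parameter space is unknown, no method can improve the exponent of $\varepsilon$, for any $C$. The same is true of the exponent of $\sigma$ when $C$ consists of full-dimensional bodies and one-dimensional branches. We show that $\alpha=1$ exactly when an alignment matrix of $C$ has the expected null space and a linear nondegeneracy condition holds. Otherwise $\alpha\le 1/2$, and the values $0$ and $2^{-k}$ all occur.

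## 1. INTRODUCTION

In nonlinear dimensionality reduction, one observes points

$$x_i=f(\tau_i)+\xi_i\in\mathbb R^m,\qquad \tau_i\in C\subset\mathbb R^d,\quad i=1,\dots,N,\tag{1}$$

where $f$ is a local isometry and $\xi_i$ is noise, and seeks the coordinates $\tau_i$ up to a rigid motion. Isomap [21], Hessian Eigenmaps [9] and Local Tangent Space Alignment (LTSA) [26] were designed for parameter sets $C$ of constant dimension. For convex parameter sets, optimal rates have been obtained in [2].

Ye and Zhi [24] considered data whose dimension changes from place to place, such as a surface with a one-dimensional branch. Extending [23], they proved that the null space of the LTSA alignment matrix gives the global coordinates when the neighborhoods are fully overlapped and their local coordinates are exact. They argued from an example that other local methods also need such overlap, and they left noisy data as an open problem. Their work raises a basic question: which sets of mixed dimensions have recoverable coordinates, and how accurately can any method recover them from curved, noisy samples? LTSA itself does not answer this question. It can fail on a square with one branch even without noise (Example 6.1).

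Related work follows two lines. The first estimates the strata or the combinatorial structure of a stratified set [1, 4, 5], or studies graph Laplacians on it [6, 10], but does not produce isometric coordinates. The second relates alignment to affine rigidity [8, 11, 25]. In particular, Chaudhury, Khoo and Singer [7] prove that semidefinite registration of a given system of $d$-dimensional patches is stable under a rank condition. For (1), however, the patch dimensions are unknown, patches near a junction can be arbitrarily close to degenerate, and errors accumulate over a growing number of patches. We know of no earlier result that gives optimal rates for global coordinates in this setting.

In this paper, we take $C$ to be a connected polyhedron, with pieces of any dimensions meeting in any pattern. The pieces are flat in the parameter space and may be curved in the data space. We define a rational number $\alpha=\alpha(C)\in[0,1]$ by a finite-dimensional rigidity problem and prove the following.

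* One convex alignment algorithm, given only the data and a suitable bandwidth, has error $O((\varepsilon+\sqrt\sigma)^\alpha)$ for every $C$. Here the $\tau_i$ are $\varepsilon$-dense in $C$ and $\|\xi_i\|\le\sigma$ (Theorem 4.1).
* For every $C$, some noise-free sample also comes from another connected polyhedron, in a parameter space of larger dimension, with coordinates differing by order $\varepsilon^\alpha$ (Theorem 5.1). If $d\ge2$ and $C$ consists of $d$-dimensional bodies and at least one one-dimensional branch, noise creates an ambiguity of order $\sigma^{\alpha/2}$, however dense the sample is (Theorem 5.2). These are the exact orders of the ambiguity that remains when the piece containing each point, and its dimension, are revealed (Theorem 5.3).
* The exponent is $1$ if and only if the null space identity of [24] holds for the vertex stars of $C$ and no nonzero quadratic form vanishes on the directions of every star. Otherwise it is at most $1/2$ (Theorem 3.1).

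Thus the null space of the alignment matrix matters for all methods that do not know $d$: one extra null vector costs at least a square root in accuracy.

Section 2 gives the model and the algorithm, and Section 3 introduces the exponent. The error bound is proved in Section 4 and the lower bounds in Section 5. Section 6 contains examples, and Section 7 some closing remarks.

**NOTATION.** $\|\cdot\|$ is the Euclidean or spectral norm, and $e$ is the vector of all ones. We regard $\mathbb R^d$ as a subspace of $\mathbb R^n$, $n\ge d$, by appending zeros. For $A$ of full column rank, $\operatorname{polar}(A)=A(A^TA)^{-1/2}$. The positive constants $c,K$, and those in $O(\cdot)$ and $\asymp$, depend only on the triangulated set $C$ and on the constant $\kappa$ below. They do not depend on $N$ or $m$.

## 2. ALIGNMENT ALGORITHM

Let $C$ be the union of a finite connected simplicial complex with affine hull $\mathbb R^d$, $d\ge1$. Its maximal simplices are called *cells*. We subdivide one edge at its midpoint $v_*$, choosing a one-dimensional cell if there is one, and keep the resulting triangulation fixed.

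A cell $\Delta$ has barycenter $o_\Delta$ and direction space $V_\Delta$. The *star* of a vertex $v$ is the union of the cells containing $v$, and $W_v$ is the sum of their direction spaces. The orthogonal projections onto $V_\Delta$ and $W_v$ are $P_\Delta$ and $P_v$. The function $b_v$ is affine on each cell, equals $1$ at $v$, and vanishes at the other vertices.

**Definition 2.1**
A $C^1$ map $f:\mathbb R^d\to\mathbb R^m$ is a *$\kappa$-isometry* of a compact set $C$ if its Jacobian $J$ is $\kappa$-Lipschitz and

$$J(\tau)^TJ(\tau)=I,\qquad \|f(\tau)-f(\tilde\tau)\|\ge\|\tau-\tilde\tau\|/\kappa\qquad(\tau,\tilde\tau\in C).$$

The data (1) form an *$(\varepsilon,\sigma)$-sample* of $C$ if $f$ is a $\kappa$-isometry, every point of $C$ is within $\varepsilon$ of some $\tau_i$, and $\|\xi_i\|\le\sigma$ for all $i$.

No distribution is assumed for the points or the noise. For $T=[\tau_1,\dots,\tau_N]$ and $Z=[z_1,\dots,z_N]$, we measure the error by

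$$\operatorname{dist}(Z,T)=\inf_{\iota,\iota'}\max_i\|\iota(z_i)-\iota'(\tau_i)\|,$$

where $\iota,\iota'$ are affine isometric embeddings into a common Euclidean space. For a map $F$ on $C$, we define $\operatorname{dist}(F,\mathrm{id})$ in the same way, with the maximum taken over $C$.

**Algorithm 2.1** (Alignment without dimensions)
Given $x_1,\dots,x_N$ and a bandwidth $\delta>0$.

1. For a radius $\rho$, apply Gram–Schmidt with column pivoting to the vectors $x_j-x_i$ of length at most $\rho$. Stop when all residuals are at most $\delta^{3/2}$. Let $U_i(\rho)$ contain the $p_i(\rho)$ orthonormal columns produced.
2. For each $i$, take the first $\rho$ among $\delta,16\delta,16^2\delta,\dots$ with $p_i(16\rho)\le p_i(\rho)$. Set $r_i=4\rho$, $U_i=U_i(r_i)$ and $p_i=p_i(r_i)$.
3. Call $i,j$ *neighbors* if $\|x_i-x_j\|\le\delta$. Call $i$ a *transition* if it has a neighbor $j$ with $p_j\ne p_i$. Let $h_i$ be $\delta$ plus the distance from $x_i$ to the nearest transition point ($h_i=\infty$ if there is none). Set $t_i=\delta^2+\delta^3/h_i^2$.
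4. Minimize $\lambda$ over $z_i\in\mathbb R^n$ and $O_i\in\mathbb R^{n\times p_i}$, with $n$ unrestricted, subject to $z_1=0$, $\|O_i^TO_i-I\|\le\delta$ and, for all neighbors $i,j$,
$$\|z_j-z_i-O_iU_i^T(x_j-x_i)\|^2\le\lambda\delta^4,\tag{2}$$
$$\|O_i-O_jU_j^TU_i\|_F^2\le\lambda t_i^2\quad\text{if }p_i\le p_j.\tag{3}$$
5. Return $Z=[z_1,\dots,z_N]$ from any feasible point with $\lambda$ within $1$ of the infimum.

**Remark 2.1**
Step 4 is a semidefinite program in $\lambda$ and the Gram matrix of $[Z,O_1,\dots,O_N]$, which has order $N+\sum_ip_i$. Gram matrix formulations of this kind appear in [7, 22]. The use of $U_j^TU_i$ as a transport map follows [17], and dimension estimation over several scales is developed in [14].

The choice of $t_i$ is specific to our problem. Transport has error $O(\delta^2)$ inside a cell, but only $O(\delta)$ near a junction. The tolerances allow for both, and still sum to $O(\delta)$ along the paths used in the analysis.

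## 3. NULL SPACE AND RECOVERY EXPONENT

We first describe the deformations of $C$ that nearly preserve its local geometry.

**Definition 3.1**
Let $\mathcal A$ be the space of functions on $C$ that agree with an affine function on each star. For $F\in\mathcal A^n$, let $D_vF$ be its derivative on the star of $v$, extended by zero on $W_v^\perp$. Set

$$\mu(F)=\max_v\|(D_vF)^TD_vF-P_v\|,$$

$$\omega(\delta)=\sup\{\operatorname{dist}(F,\mathrm{id}):\ n\ge1,\ F\in\mathcal A^n,\ \mu(F)\le\delta\}.$$

Equivalently, $\mathcal A$ consists of the functions that agree with an affine function near each point of $C$. Hence $\mathcal A$, $\mu$ and $\omega$ do not depend on the triangulation.

Let $T_C$ be the matrix of vertices. Let $\Phi$ be the alignment matrix of the covering of the vertex set by stars. Thus $g^T\Phi g$ is the sum, over the stars, of the squared residuals of the best affine fits to $g$. Identifying functions with their vertex values, we have $\mathcal A=\operatorname{null}(\Phi)$.

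**Theorem 3.1**
There is a rational $\alpha=\alpha(C)\in[0,1]$ such that $\omega(\delta)\asymp\delta^\alpha$ for $0<\delta\le1$. Moreover:

(a) $\alpha>0$ if and only if every map from $C$ to a Euclidean space that preserves distances within each star preserves all distances.

(b) $\alpha=1$ if and only if $\operatorname{null}(\Phi)=\operatorname{span}[e,T_C^T]$ and no nonzero symmetric matrix $S$ satisfies $P_vSP_v=0$ for all $v$. Otherwise $\alpha\le1/2$.

**Proof:** A map $F\in\mathcal A^n$ is determined by its vertex values, and the maximum in $\operatorname{dist}(F,\mathrm{id})$ is attained at a vertex. All dimensions in the definition of $\omega$ can therefore be bounded in terms of the number of vertices. By the Tarski–Seidenberg theorem, $\omega$ is semialgebraic. It is nondecreasing, and finite because $C$ is connected. Dilations give $\omega(\delta)\ge c\delta$.

A positive semialgebraic function is asymptotic at $0$ to a multiple of a rational power [3]. This gives $\alpha$. By compactness modulo translations, $\omega(\delta)\to\omega(0)$ as $\delta\to0$, which proves (a).

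If $g\in\mathcal A$ is not affine, then $F=(\tau,tg(\tau))$ has $\mu(F)=O(t^2)$. It also has $\operatorname{dist}(F,\mathrm{id})\ge ct$, since $g$ is at positive distance from the affine functions. Hence $\alpha\le1/2$. If a matrix $S$ as in (b) exists, then $(I+tS)^{1/2}\tau$ has $\mu=0$ for small $t>0$ and is not a congruence. Hence $\alpha=0$.

In the remaining case, every $F\in\mathcal A^n$ has the form $A\tau+b$, and $\max_v\|P_vSP_v\|$ is a norm on symmetric matrices. Then $\mu(F)\le\delta$ gives $A^TA=I+O(\delta)$, so $A$ is within $O(\delta)$ of an isometry. ∎

**Remark 3.1**
Condition (a) is universal rigidity of the system of stars. The conditions in (b) are affine rigidity and the absence of a conic at infinity; compare [8, 11]. The second condition is automatic if some $W_v=\mathbb R^d$. If the stars are fully overlapped in the sense of [24], then some $W_v=\mathbb R^d$, and [24, Theorem 3.1] gives $\alpha=1$.

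## 4. ERROR ANALYSIS

Throughout this section, the data form an $(\varepsilon,\sigma)$-sample of $C$ and

$$\max\{L\varepsilon,\sqrt\sigma\}\le\delta\le\delta_0,\tag{4}$$

where $L\ge8$ is large and $\delta_0$ is small, depending only on $C$ and $\kappa$. Write $J_i=J(\tau_i)$. If either $x_j-x_i$ or $\tau_j-\tau_i$ is $O(\delta)$, then so is the other, and

$$x_j-x_i=J_i(\tau_j-\tau_i)+O(\delta^2).\tag{5}$$

We use two properties of a finite complex.

**(P1)** If $\tau\in\Delta$ and $\tilde\tau\in\tilde\Delta$ are sufficiently close, some point of $\Delta\cap\tilde\Delta$ is within $O(\|\tau-\tilde\tau\|)$ of both. Consequently, any two points of $C$ are joined by a polygonal path in $C$ of length $O(\|\tau-\tilde\tau\|)$.

**(P2)** For $\tau\in\Delta$ and $0\le\theta\le1$, the point $\tau+\theta(o_\Delta-\tau)$ is at distance at least $c\theta$ from every other cell.

Property (P1) is Hoffman's error bound for linear inequalities [12], together with the fact that disjoint cells are at positive distance. Property (P2) follows because the barycentric coordinates of that point are at least $\theta/(d+1)$, while other cells meet $\Delta$ only in proper faces.

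**Lemma 4.1**
(a) If $A_1,A_2,A_3\in\mathbb R^{m\times p}$ have orthonormal columns and their range projections differ by $O(\delta)$, then
$$A_1^TA_3=(A_1^TA_2)(A_2^TA_3)+O(\delta^2).$$

(b) Let $f$ be a $\kappa$-isometry of a convex set, let $\Theta$ be an orthonormal basis of its direction space, and put $E=J\Theta$. Then $E(\tau)^TE(\tilde\tau)=I+O(\|\tau-\tilde\tau\|^2)$ on this set.

**Proof:** The difference in (a) is $((I-A_2A_2^T)A_1)^T(I-A_2A_2^T)A_3$.

For (b), use coordinates on the affine hull of the set. Differentiating $E^TE=I$ shows that $\langle\partial_af,\partial_b\partial_cf\rangle$ is antisymmetric in $a,b$ almost everywhere. It is also symmetric in $b,c$, so it vanishes. Along almost every segment $\tau_t$ from $\tau$ to $\tilde\tau$, $0\le t\le1$, we thus have

$$\frac{d}{dt}E(\tau)^TE(\tau_t)=(E(\tau)-E(\tau_t))^T\frac{d}{dt}E(\tau_t)=O(\|\tau-\tilde\tau\|^2).$$

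Integration and continuity finish the proof. ∎

Let $V(\tau,\rho)$ be the sum of the spaces $V_\Delta$ over the cells within distance $\rho$ of $\tau$. Put $V_i=V(\tau_i,r_i)$, with orthogonal projection $P_i$. The next lemma shows that Step 2 avoids nearly degenerate patches.

**Lemma 4.2**
We have $r_i\le16^d\delta$, $p_i=\dim V_i$ and $U_iU_i^T=J_iP_iJ_i^T+O(\delta)$. The vectors $\pm(\tau_j-\tau_i)$ with $\|x_j-x_i\|\le r_i$ lie in $V_i$, and their convex hull contains the ball of radius $c\delta$ about $0$ in $V_i$. If $i,j$ are neighbors and $p_i\le p_j$, then $V_i\subset V_j$.

**Proof:** We first show that, for $\delta\le\rho\le16^{d}\delta$,

$$\dim V(\tau_i,\rho/2)\le p_i(\rho)\le\dim V(\tau_i,2\rho).\tag{6}$$

Let $w\in V(\tau_i,\rho/2)$ be a unit vector. There are finitely many families of cells, so some cell $\Delta$ within $\rho/2$ of $\tau_i$ has $\|P_\Delta w\|\ge c$. The ball of radius $3\rho/4$ about $\tau_i$ contains a subset of $\Delta$ homothetic to $\Delta$ with ratio $c\delta$. On this subset, $\langle w,\cdot\rangle$ varies by at least $c\delta$. For large $L$, there is therefore a sample with

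$$\|x_j-x_i\|\le\rho,\qquad|\langle w,\tau_j-\tau_i\rangle|\ge c\delta.\tag{7}$$

Before $\dim V(\tau_i,\rho/2)$ steps have been completed, we can choose $w$ with $J_iw$ orthogonal to all selected columns. By (5) and (7), the next pivot is at least $c\delta$. This proves the first inequality in (6).

By (P1), all differences $\tau_j-\tau_i$ in the patch lie in $V(\tau_i,2\rho)$. By (5), all columns are within $O(\delta^2)$ of $J_iV(\tau_i,2\rho)$. After $k\le d+1$ steps, the triangular factor of the selected columns is the diagonal matrix of pivots times a unit triangular matrix with entries bounded by $1$. Its least singular value is therefore at least $c$ times the least pivot. For $k=\dim V(\tau_i,2\rho)+1$, this would give $c\delta^{3/2}\le K\delta^2$, which is impossible. This proves (6).

Since $1\le p_i(\rho)\le d$ in this range, Step 2 stops with $\rho\le16^{d-1}\delta$. At that radius,

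$$\dim V(\tau_i,8\rho)\le p_i(16\rho)\le p_i(\rho)\le\dim V(\tau_i,2\rho).$$

Thus $V(\tau_i,r_i/2)=V_i=V(\tau_i,2r_i)$. At radius $r_i$, exactly $\dim V_i$ columns are selected. They have least singular value at least $c\delta$ and lie within $O(\delta^2)$ of $J_iV_i$. This gives the estimate for $U_i$, and (7) gives the assertion about the convex hull.

Finally, neighbors satisfy $\|\tau_i-\tau_j\|\le2\delta$. If $r_i\le r_j$, then $V_i=V(\tau_i,r_i/2)\subset V(\tau_j,r_j)=V_j$. So the two spaces are always nested, and their dimensions determine the direction of the inclusion. ∎

Call $i$ *interior to $\Delta$* if all other cells are farther than $16^{d+1}\delta$ from $\tau_i$. Then its whole patch lies in $\Delta$, and $V_j=V_\Delta$ for $j=i$ and for all neighbors $j$. In particular, $i$ is not a transition.

For each cell, fix a sample $i_\Delta$ within $\varepsilon$ of $o_\Delta$. Let $M=\lceil4\operatorname{diam}(C)/\delta\rceil$. If $\tau_i$ is within $\varepsilon$ of a point $\tau\in\Delta$, a *chain from $i$ in $\Delta$* is a sequence $i=i_0,i_1,\dots,i_M=i_\Delta$ with $\tau_{i_l}$ within $\varepsilon$ of $\tau+(l/M)(o_\Delta-\tau)$. Such a chain exists. Consecutive members are neighbors, and $V_\Delta\subset V_{i_l}$ for all $l$.

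**Lemma 4.3**
There is $l_0=O(1)$ such that, in every chain, $i_l$ is interior to $\Delta$ for $l\ge l_0$. Moreover, $\sum_lt_{i_l}=O(\delta)$.

**Proof:** By (P2), $\tau_{i_l}$ is at distance at least $(cl-1)\delta$ from the other cells. This gives $l_0$. A transition is within $O(\delta)$ of two different cells, one of which is not $\Delta$. Together with $h_i\ge\delta$ and Definition 2.1, this gives $h_{i_l}\ge c(l+1)\delta$. Hence

$$\sum_lt_{i_l}\le(M+1)\delta^2+K\delta\sum_l(l+1)^{-2}=O(\delta).\qquad∎$$

**Lemma 4.4**
Let $B_i=P_iJ_i^TU_i$. Then $B_i^TB_i=I+O(\delta^2)$ and $B_iB_i^T=P_i+O(\delta^2)$. For neighbors $i,j$,

$$U_i^T(x_j-x_i)=B_i^T(\tau_j-\tau_i)+O(\delta^2),\tag{8}$$

$$B_jU_j^TU_i=B_i+O(t_i)\quad\text{if }p_i\le p_j.\tag{9}$$

**Proof:** The first two identities follow from Lemmas 4.1(a) and 4.2. Equation (8) follows from (5), since $\tau_j-\tau_i\in V_i$. Also $U_i=J_jB_i+O(\delta)$, and the range of $B_i$ lies in $V_i\subset V_j$. So (9) holds with error $O(\delta)$. This suffices whenever $h_i=O(\delta)$, since then $t_i\ge c\delta$.

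Choose cells $\Delta\ni\tau_i$ and $\tilde\Delta\ni\tau_j$. If $p_i\ne p_j$, then $h_i=\delta$. If $p_i>\dim\Delta$, a chain from $i$ in $\Delta$ meets a transition within $l_0$ steps, so $h_i=O(\delta)$. The same holds if $p_j>\dim\tilde\Delta$.

It remains to consider $V_\Delta=V_i=V_j=V_{\tilde\Delta}$. Let $\Theta$ be an orthonormal basis of this space and $E_i=J_i\Theta$. Apply Lemma 4.1(b) in each cell, using the common point from (P1). Lemma 4.1(a) then gives $E_j^TE_i=I+O(\delta^2)$. Two more applications of Lemma 4.1(a) give

$$B_jU_j^TU_i=\Theta E_j^TU_i+O(\delta^2)=\Theta(E_j^TE_i)E_i^TU_i+O(\delta^2)=B_i+O(\delta^2).\qquad∎$$

The next lemma reduces the growing system of local relations to the fixed space $\mathcal A$.

**Lemma 4.5**
Suppose $z_i\in\mathbb R^n$ and $Y_i\in\mathbb R^{n\times d}$ satisfy:

(i) $Y_i^TY_i=P_i+O(\delta)$;

(ii) $z_j-z_i=Y_i(\tau_j-\tau_i)+O(\delta^2)$ for neighbors $i,j$;

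(iii) $\sum_l\|(Y_{i_{l+1}}-Y_{i_l})P_\Delta\|=O(\delta)$ for every chain in every cell $\Delta$.

Then there is $F\in\mathcal A^n$ with $\mu(F)=O(\delta)$ and $z_i=F(\tau_i)+O(\delta)$ for all $i$. The constants do not depend on $n$.

**Proof:** Put $Y_\Delta=Y_{i_\Delta}P_\Delta$ and $F_\Delta(\tau)=z_{i_\Delta}+Y_\Delta(\tau-\tau_{i_\Delta})$. By (iii), $Y_{i_l}P_\Delta=Y_\Delta+O(\delta)$ along each chain. By (ii), the increments of $z_{i_l}-F_\Delta(\tau_{i_l})$ are $O(\delta)$ for $l<l_0$. For $l\ge l_0$ they are $O(\delta^2)$, because the steps lie in $V_\Delta$. Summing, we obtain

$$Y_iP_\Delta=Y_\Delta+O(\delta),\qquad z_i=F_\Delta(\tau_i)+O(\delta)\tag{10}$$

whenever $\tau_i$ is within $\varepsilon$ of $\Delta$.

For each vertex $v$, choose a sample $i$ within $\varepsilon$ of $v$, and define $F_v(\tau)=z_i+Y_i(\tau-v)$ on the star of $v$. By (10), $F_v=F_\Delta+O(\delta)$ on each cell $\Delta\ni v$. Since $W_v\subset V_i$, the derivative of $F_v$ on $W_v$ is isometric up to $O(\delta)$.

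The family $(F_v)$ thus satisfies, with residual $O(\delta)$, the linear equations $F_v|_\Delta=F_w|_\Delta$ for all vertices $v,w$ of each cell $\Delta$. This is a fixed finite system, and its scalar solutions are exactly the elements of $\mathcal A$. Project each of the $n$ coordinates orthogonally onto the solution space. Each coordinate changes by at most $K$ times its residual. Squaring and summing over the coordinates shows that the total change is $O(\delta)$. The resulting map $F$ has the stated properties. ∎

**Theorem 4.1**
For every connected polyhedron $C$ and every $\kappa$, there are $L,\delta_0,K$ with the following property. Let $Z$ be the output of Algorithm 2.1 for an $(\varepsilon,\sigma)$-sample, with $\delta$ satisfying (4). Then some $F\in\mathcal A^n$ has $\mu(F)\le K\delta$ and $\max_i\|z_i-F(\tau_i)\|\le K\delta$, and

$$\operatorname{dist}(Z,T)\le K\delta^{\alpha(C)}.$$

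In particular, the bandwidth $\delta=\max\{L\varepsilon,\sqrt\sigma\}$ gives the error $O((\varepsilon+\sqrt\sigma)^{\alpha(C)})$.

**Proof:** By Lemma 4.4, $z_i=\tau_i-\tau_1$ and $O_i=B_i$ are feasible with $\lambda=O(1)$. So the returned point also has $\lambda=O(1)$. For this point, put $Y_i=O_iB_i^T$.

Condition (i) of Lemma 4.5 follows from Lemma 4.4 and the constraint on $O_i^TO_i$. Condition (ii) follows from (2) and (8). Multiplying (9) by $B_j^T$ gives $U_j^TU_i=B_j^TB_i+O(t_i)$. Hence (3) implies

$$Y_i=Y_jP_i+O(t_i)\qquad\text{for neighbors with }p_i\le p_j.$$

Along a chain, $P_iP_\Delta=P_\Delta$, so Lemma 4.3 gives (iii). Lemma 4.5 now supplies $F$, and $\operatorname{dist}(Z,T)\le\omega(K\delta)+K\delta=O(\delta^\alpha)$. ∎

## 5. LOWER BOUNDS

We now show that deformations of size $\omega(\delta)$ can be hidden in the data. The obstacle is that a map with $\mu(F)\le\delta$ may change lengths by order $\delta$, whereas our constructions can hide only changes of order $\delta^2$. The following lemma shows that the first-order change of lengths can always be removed. Its key identity (11) is dual to the fact that equilibrium stresses annihilate locally affine functions, which is used in [11].

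A *body* is a connected component of the union of the $d$-dimensional cells. We call $C$ *branched* if $d\ge2$, all cells have dimension $1$ or $d$, and at least one has dimension $1$. Every connected planar polyhedron of mixed dimensions is branched. We write $D_\Delta$ for the derivative on $\Delta$, extended by zero on $V_\Delta^\perp$.

We use a standard fact about orthogonal matrices. If $Q$ is orthogonal and an isometry $R$ of a subspace into $\mathbb R^n$ is within $\eta$ of the restriction of $Q$, then $R$ extends to an orthogonal matrix within $O(\eta)$ of $Q$.

**Lemma 5.1**
There is $n=n(C)$ such that, for all small $\delta$, there are a map $G:C\to\mathbb R^n$, affine on each cell, and orthogonal matrices $Q_v$ satisfying:

(a) $\|Q_v-I\|\le1/4$ and $\|G(\tau)-G(\tilde\tau)\|\asymp\|\tau-\tilde\tau\|$;

(b) $D_\Delta G=Q_vP_\Delta+O(\delta)$ for $v\in\Delta$;

(c) $(D_\Delta G)^TD_\Delta G=P_\Delta+O(\delta^2)$;

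(d) $\operatorname{dist}(G,\mathrm{id})\ge c\delta^\alpha$.

If $C$ is branched, then on each body $G$ is affine and $Q_v$ is independent of $v$.

**Proof:** If $\alpha=1$, take $G=(\tau,\delta b_{v_*}(\tau))$ and $Q_v=I$. The function $b_{v_*}$ is not affine, and it vanishes on the bodies of a branched set. All the assertions follow.

Let $\alpha<1$. Choose $F_0$, in a dimension depending only on $C$, with $\mu(F_0)\le\delta$ and $\operatorname{dist}(F_0,\mathrm{id})\ge\omega(\delta)/2$. Put $F=(a\tau,bF_0(\tau))$, where $b>0$ is a small constant and $a=\sqrt{1-b^2}$. Then $\mu(F)\le\delta$.

We claim that $\operatorname{dist}(F,\mathrm{id})\ge c\delta^\alpha$. Suppose that $F$, padded with zeros, is within $\eta$ of an affine isometry. Split the linear part of that isometry into its first $d$ rows $R_1$ and the remaining rows $R_2$. Since $C$ spans $\mathbb R^d$, we have $R_1=aI+O(\eta)$. Hence $R_2^TR_2=b^2I+O(\eta)$, and $\operatorname{dist}(F_0,\mathrm{id})=O(\eta)$. This proves the claim.

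For $u:C\to\mathbb R^d$ affine on each cell, define

$$\mathcal Lu=\big(P_\Delta D_\Delta u+(D_\Delta u)^TP_\Delta\big)_\Delta.$$

For $g\in\mathcal A$, with gradients $\nabla_vg\in W_v$ and $\nabla_\Delta g\in V_\Delta$, let

$$u_g=\sum_vg(v)\,b_v\,\nabla_vg.$$

Since $P_\Delta\nabla_vg=\nabla_\Delta g$ for $v\in\Delta$, we have $P_\Delta u_g=g\,\nabla_\Delta g$ on $\Delta$. Therefore

$$\mathcal Lu_g=\big(2\,\nabla_\Delta g\,(\nabla_\Delta g)^T\big)_\Delta.\tag{11}$$

Let $\mathcal U$ be the span of all the $u_g$. Apply (11) to the coordinates of $F$ and of $\tau$. It shows that the family $S=((D_\Delta F)^TD_\Delta F-P_\Delta)_\Delta$ lies in $\mathcal L\,\mathcal U$. The finite-dimensional space $\mathcal U$ and the map $\mathcal L$ depend only on $C$, and $S=O(\delta)$. So there is $u\in\mathcal U$ with $a\mathcal Lu=-S$ and $u=O(\delta)$.

Set $G=(a\tau+u,bF_0)$. The first-order terms in (c) cancel. Since $\alpha<1$ and $G=F+O(\delta)$, (d) holds. By (P1), $u$ is $O(\delta)$-Lipschitz and $F_0$ is $O(1)$-Lipschitz, so $G$ is bi-Lipschitz. On $W_v$, the polar factor of $D_vF$ is within $O(\delta)$ of $D_vF$ and within $O(b)$ of the inclusion. For small $b$, it extends to a matrix $Q_v$ satisfying (a) and (b).

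Finally, every $g\in\mathcal A$ is a single affine function on a body, and $\nabla_vg$ is the same at all its vertices. Thus $u_g$ and $G$ are affine there, and one matrix $Q_v$ serves for the whole body. ∎

We next interpolate the matrices $Q_v$. Let $R_\Delta$ be the polar factor of $D_\Delta G$ on $V_\Delta$, so that $R_\Delta=D_\Delta G+O(\delta^2)$. For $v\in\Delta$, extend $R_\Delta$ to an orthogonal matrix $Q_{v,\Delta}=Q_v+O(\delta)$. Define

$$Q=\operatorname{polar}\Big(\sum_vb_vQ_v\Big)\ \text{ on }C,\qquad Q_\Delta=\operatorname{polar}\Big(\sum_{v\in\Delta}b_vQ_{v,\Delta}\Big)\ \text{ on }\Delta.$$

These fields are $O(1)$-Lipschitz, and $Q_\Delta=Q+O(\delta)$. For $w\in V_\Delta$, the second sum $A$ satisfies $Aw=R_\Delta w$ and $A^TAw=w$. Hence $Q_\Delta w=R_\Delta w$. Integrating along the paths in (P1) gives

$$G(\tilde\tau)-G(\tau)=Q(\tau)(\tilde\tau-\tau)+O(s^2+\delta s),\qquad s=\|\tilde\tau-\tau\|.\tag{12}$$

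**Lemma 5.2**
Let $C^\circ\subset C$ be a polyhedron in which any two points at distance $s\le c\delta$ are joined by a polygonal path of length $O(s)$. Let $n\le m\le3n$. Let $H:C^\circ\to\mathbb R^n$, $\phi:C^\circ\to\mathbb R^m$ and $J':C^\circ\to\mathbb R^{m\times n}$ be Lipschitz maps with $J'^TJ'=I$ and

$$H=G+O(\delta^2),\qquad\phi(\tau)=\tau+O(\delta^2),\qquad J'=Q^T+O(\delta).$$

Suppose that, along unit-speed segments in $C^\circ$,

$$\dot\phi=J'\dot H,\qquad\dot\phi=\dot\tau+O(\delta),\qquad\dot J'=O(1).$$

Then $H$ is bi-Lipschitz, and $H(C^\circ)$ has a $\kappa$-isometry $f'$ with $f'\circ H=\phi$. The bi-Lipschitz constants and $\kappa$ are independent of $\delta$.

**Proof:** For $\tau,\tilde\tau\in C^\circ$ at distance $s$, we claim that

$$\phi(\tilde\tau)-\phi(\tau)=J'(\tau)(H(\tilde\tau)-H(\tau))+O(s^2),\qquad J'(\tilde\tau)-J'(\tau)=O(s),$$

and that the increments of $H$ and $\phi$ both have norm comparable to $s$. For $s\le c\delta$, integrate along the given path. For $s\ge c\delta$, use (12), Lemma 5.1(a) and the three approximations.

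The two displayed estimates are the hypotheses of Whitney's extension theorem [18, Chapter VI] for the values $\phi$ and derivatives $J'$ on $H(C^\circ)$. That theorem gives an extension $f'$ with these values and derivatives, and with an $O(1)$-Lipschitz Jacobian. ∎

**Theorem 5.1**
For every connected polyhedron $C$, there are $n,\kappa,c$ with the following property. For all small $\varepsilon$, some data set in $\mathbb R^n$ is both an $(\varepsilon,0)$-sample of $C$, with coordinates $T$, and an $(\varepsilon,0)$-sample of a connected polyhedron $C'\subset\mathbb R^n$, with coordinates $T'$, where

$$\operatorname{dist}(T,T')\ge c\,\varepsilon^{\alpha(C)}.$$

The number of cells of $C'$ is bounded independently of $\varepsilon$. The samples from each cell of $C$ lie in one cell of $C'$ of the same dimension.

**Proof:** Let $\delta=c_1\varepsilon$ with $c_1$ small. Shrink each cell to $\Delta^\circ=o_\Delta+(1-\delta)(\Delta-o_\Delta)$, which has vertices $v_\Delta=v+\delta(o_\Delta-v)$. Choose a spanning tree of the incidence graph of vertices and cells. Let $C^\circ$ consist of all the $\Delta^\circ$ and of the segments $[v,v_\Delta]$ corresponding to tree edges.

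The set $C^\circ$ is connected. By (P2), two of its pieces either are at distance at least $c\delta$ or meet in one point, at an angle bounded below independently of $\delta$. So $C^\circ$ has the path property of Lemma 5.2.

On $\Delta^\circ$, put $\phi(\tau)=\tau$, $J'=Q_\Delta^T$ and $H(\tau)=R_\Delta(\tau-o_\Delta)+\text{const}$. On a segment $v+\theta(v_\Delta-v)$, $0\le\theta\le1$, put

$$J'(\theta)=\operatorname{polar}\big((1-\theta)Q_v^T+\theta Q_\Delta(v_\Delta)^T\big),\qquad y=\Big(\int_0^1J'\Big)^{-1}(v_\Delta-v),$$

$$\phi=v+\int_0^\theta J'y,\qquad H=\theta y+\text{const}.$$

Then $\phi$ and $J'$ are continuous on $C^\circ$. Since $J'(\theta)=Q_v^T+O(\delta)$, we have $y=G(v_\Delta)-G(v)+O(\delta^2)$. Hence $H-G$ varies by $O(\delta^2)$ on every piece. Choose the constants successively along the tree, so that $H$ is continuous and agrees with $G$ at one point. Then $H=G+O(\delta^2)$, and all hypotheses of Lemma 5.2 hold. Set $C'=H(C^\circ)$.

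Take a finite $\delta$-dense subset of each $\Delta^\circ$, including its vertices, as the points $\tau_i$. Put $x_i=\tau_i\in\mathbb R^n$ and $\tau_i'=H(\tau_i)$. Then $x_i=f'(\tau_i')$ exactly. For small $c_1$, the two sets of coordinates are $\varepsilon$-dense in $C$ and $C'$.

The maximum norm of an affine map on $\Delta$ is at most twice its maximum on the vertices of $\Delta^\circ$. Thus $\operatorname{dist}(T,T')\ge\frac12\operatorname{dist}(G,\mathrm{id})-O(\delta^2)\ge c\delta^\alpha$. ∎

Any method returns the same answer for these two samples, so its error on one of them is at least $c\varepsilon^\alpha/2$. The polyhedron $C'$ depends on $\varepsilon$ and contains short connecting segments. For branched sets, noise hides the deformation without changing the triangulation.

**Theorem 5.2**
Let $C$ be branched. There are $n,\kappa,c$ such that, for all small $\sigma$, there are a simplicial isomorphism $G:C\to C'\subset\mathbb R^n$ and a $\kappa$-isometry $f':\mathbb R^n\to\mathbb R^{3n}$ of $C'$ with

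$$\max_{\tau\in C}\|f'(G(\tau))-\tau\|\le\sigma,\qquad\operatorname{dist}(G,\mathrm{id})\ge c\,\sigma^{\alpha(C)/2}.$$

Consequently, for every $\varepsilon>0$, the sets $C$ and $C'$ have a common $(\varepsilon,\sigma)$-sample with $\operatorname{dist}(T,T')\ge c\,\sigma^{\alpha(C)/2}$.

**Proof:** Let $\delta=c_1\sqrt\sigma$. We apply Lemma 5.2 with $C^\circ=C$ and $H=G$. To create slack in the branches, we use a spiral of the kind introduced by Nash [15]:

$$\Gamma(y)=\big(\sqrt{1-a^2\delta^2}\,y,\ a\delta^2\cos(y/\delta),\ a\delta^2\sin(y/\delta)\big)\in\mathbb R^{3n}.$$

The trigonometric functions act componentwise, and $a$ is a constant to be chosen. The Jacobian of $\Gamma$ has orthonormal columns, is $O(1)$-Lipschitz, and is within $O(\delta)$ of the inclusion.

On a body $B$, extend the common matrix $R_\Delta$ to an orthogonal matrix $Q_B=Q_v+O(\delta)$. Let $\psi=Q_B^TG+\text{const}$, with the constant chosen so that $\psi(\tau)=\tau+O(\delta^2)$. Put $\phi=\Gamma\circ\psi$ and $J'=D\Gamma(\psi)Q_B^T$. At a vertex outside the bodies, put $\phi(v)=\Gamma(v)$ and $J'(v)=D\Gamma(v)Q_v^T$.

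Consider a one-dimensional cell of length $\ell$. Its image under $G$ has length $\ell_1=\ell+O(\delta^2)$ and a unit direction $w$. The values of $\phi$ at its endpoints are at distance

$$\ell_0\le(1-a^2\delta^2/2)\,\ell+K(1+a)\delta^2,$$

where $K$ is independent of $a$. Fix $a$ so large that $\ell_1-\ell_0\ge\delta^2$ for all such cells. We still have $\ell_1-\ell_0=O(\delta^2)$. The required end tangents $J'w$ are within $O(\delta)$ of the direction of the chord.

Join the two endpoint values by the graph, over the chord, of

$$y_0(x)+\beta\,\delta^2\sin^2(\pi kx/\ell_0)\,\nu,\qquad0\le x\le\ell_0,\quad k=\lceil1/\delta\rceil.$$

Here $\nu$ is a unit normal to the chord. The normal field $y_0$ vanishes at the endpoints, produces the required tangents, and is supported within $\delta$ of the endpoints. We can choose it with $y_0^{(r)}=O(\delta^{2-r})$ for $r=0,1,2$.

For $\beta=0$, the graph has length $\ell_0+O(\delta^3)<\ell_1$. For a large constant $\beta$, its length is at least $\ell_0+c\beta^2\delta^2>\ell_1$. So some $\beta=O(1)$ gives length exactly $\ell_1$. Let $\phi$ traverse this graph at constant speed. Then $\phi=\tau+O(\delta^2)$, $\dot\phi=\dot\tau+O(\delta)$ and $\ddot\phi=O(1)$.

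To define $J'$ on the cell, add to $Q^T$ the linear interpolant of the two endpoint values of $J'-Q^T$, and take the polar factor $\tilde J$. The vector $\tilde Jw$ and the unit tangent of $\phi$ are $O(1)$-Lipschitz, differ by $O(\delta)$, and agree at the endpoints. Let $J'$ be $\tilde J$ followed by the plane rotation taking the first vector to the second. Then $\dot\phi=J'\dot G$, and Lemma 5.2 applies.

For small $c_1$, we have $\|\phi(\tau)-\tau\|\le\sigma$. For the last assertion, take $x_i=\tau_i$ on a sufficiently dense finite set containing the vertices. ∎

Finally, we show that these examples are extremal among all explanations of the data that respect the pieces and their dimensions.

**Theorem 5.3**
Consider an $(\varepsilon,\sigma)$-sample of $C$ and a $\delta$ satisfying (4). Suppose also that $\|x_i-f'(\tau_i')\|\le\sigma$, where $f'$ is a $\kappa$-isometry of a compact set $C'$ in any Euclidean space. Suppose that, for each cell $\Delta$, the points $\tau_i'$ with $\tau_i\in\Delta$ lie in a convex set $\Delta'\subset C'$ of dimension $\dim\Delta$. Then $\operatorname{dist}(T,T')\le K\delta^{\alpha(C)}$.

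**Proof:** Write $J_i'=Df'(\tau_i')$. Equation (5) holds for both explanations, so on each patch

$$J_i(\tau_j-\tau_i)=J_i'(\tau_j'-\tau_i')+O(\delta^2).$$

By the convex hull assertion of Lemma 4.2, every unit vector of $J_iV_i$ is within $O(\delta)$ of the range of $J_i'$.

Let $\Theta,\Theta'$ be orthonormal bases of the direction spaces of $\Delta,\Delta'$. If $i$ is interior to $\Delta$, the same argument shows that $E_i=J_i\Theta$ and $E_i'=J_i'\Theta'$ have ranges within $O(\delta)$ of each other. For such $i$, put $Y_i=\Theta'E_i'^TE_i\Theta^T$. For all other $i$, put $Y_i=J_i'^TJ_iP_i$.

In both cases $Y_i=J_i'^TJ_iP_i+O(\delta)$. This gives (i) and (ii) of Lemma 4.5 with $z_i=\tau_i'$, and it bounds each term in (iii) by $O(\delta)$. For consecutive interior members $i,j$ of a chain, Lemma 4.1 gives

$$E_j'^TE_j=(E_j'^TE_i')(E_i'^TE_i)(E_i^TE_j)+O(\delta^2)=E_i'^TE_i+O(\delta^2).$$

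So all but $l_0$ terms in (iii) are $O(\delta^2)$, and (iii) holds. Lemma 4.5 and Theorem 3.1 complete the proof. ∎

## 6. EXAMPLES

We compute the exponent in three cases. The first has the shape of the face image example in [24].

**Example 6.1**
Let $C=([-2,0]\times[-1,1])\cup([0,2]\times\{0\})$, a square with a branch. Every function in $\mathcal A$ is affine and some $W_v=\mathbb R^2$. So $\alpha=1$, and Algorithm 2.1 attains the optimal order $\varepsilon+\sqrt\sigma$.

Now let $f(s,t)=(s,t,0)$ for $s\le1$, and $f(s,t)=(1+\sin(s-1),\,t,\,1-\cos(s-1))$ for $s\ge1$. Apply LTSA with $d=2$ to noise-free data, using small neighborhoods such that consecutive ones on the branch share at least three points.

Every neighborhood lies in a plane. So $e$ and the three ambient coordinates are null vectors of the computed alignment matrix, and LTSA returns null vectors. On the circular part of the branch, away from its start, every null vector is a combination of $1$, $\sin s$ and $\cos s$. The coordinate $s$ is at positive distance from these combinations, so the error does not tend to zero.

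This is consistent with [24, Theorem 3.2], which assumes that the coordinate along the branch is exact. A similar effect for Locally Linear Embedding [16] is described in [13].

**Example 6.2**
The boundary of a triangle has $\alpha=1$.

For the boundary of a square, $\mathcal A$ consists of all functions that are affine on each side. It has dimension $4$, so $\alpha\le1/2$. If $\mu(F)\le\delta$, the four sides and both diagonals are preserved up to $O(\delta)$. The centered Gram matrix of the corners then changes by $O(\delta)$, and its square root by $O(\sqrt\delta)$. Hence $\alpha=1/2$, and the optimal error has order $\varepsilon^{1/2}+\sigma^{1/4}$.

If one side of the square is removed, an end segment can be rotated about the middle one, and $\alpha=0$.

**Example 6.3**
We construct a polyhedron with $\alpha=2^{-k}$. The mechanism is the repeated loss of a square root familiar from degenerate semidefinite systems [19, 20].

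Work in $\mathbb R^3\times\mathbb R^{k+1}$, and let $e_0,\dots,e_k$ be the standard basis of the second factor. Put $a_0=e_0$ and $a_j=(a_{j-1}+e_j)/\sqrt2$. Call the pairs $\{e_i,e_j\}$, $\{a_j,a_{j-1}\}$ and $\{a_j,e_j\}$ *linked*. For each of the $2k+1$ vectors $u$, choose a polygonal arc $\gamma_u$ in the cube $[0,1]^3$. Arrange that two arcs meet exactly when their vectors are linked, and that no three have a common point. Let $C$ be the cube together with the strips $\gamma_u\times[0,u]$.

The maps in $\mathcal A^n$ are exactly those of the form $F(y+tu)=Ay+b+tu'$, with one arbitrary vector $u'$ for each $u$. The quantity $\mu(F)$ is comparable to the largest error in $A^TA$, in $A^Tu'$, in $\|u'\|^2$, and in the inner products of linked pairs.

Suppose $\mu(F)\le\delta$. After a rigid motion, $A$ and all the $e_j'$ are correct up to $O(\delta)$. Moreover,

$$\|a_j'-(a_{j-1}'+e_j')/\sqrt2\|^2=\langle a_{j-1}',e_j'\rangle+O(\delta).$$

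Since $a_{j-1}\perp e_j$, induction gives $a_j'=a_j+O(\delta^{2^{-j}})$. Hence $\alpha\ge2^{-k}$.

Conversely, add a new direction $e_{k+1}$ and keep the cube and $e_1,\dots,e_k$ fixed. Put $s_0=\delta$, $a_0'=\sqrt{1-\delta^2}\,e_0+\delta e_1$, and

$$a_j'=\frac{a_{j-1}'+e_j}{\sqrt2\,(1+s_{j-1})}+s_je_{j+1},\qquad s_j=\Big(\frac{s_{j-1}}{1+s_{j-1}}\Big)^{1/2}.$$

All prescribed lengths and inner products are exact, except that $\langle a_0',e_1\rangle=\delta$. The relation $\sqrt2\,a_k=a_{k-1}+e_k$ is preserved by every congruence, but here it fails by at least $s_k\asymp\delta^{2^{-k}}$. Hence $\alpha=2^{-k}$.

## 7. CONCLUSION

For a connected polyhedron of mixed dimensions, one exponent governs the recovery of global coordinates when $d$ is unknown. Algorithm 2.1 has error $O((\varepsilon+\sqrt\sigma)^\alpha)$. This order is optimal for every polyhedron when $\sigma=O(\varepsilon^2)$, and for all small $\varepsilon$ and $\sigma$ when the polyhedron is branched. Provided some star has full dimension, the null space identity studied by Ye and Zhi is exactly the condition for $\alpha=1$.

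Three questions remain open. We have not determined the optimal noise exponent for general polyhedra when $\sigma\gg\varepsilon^2$. The algorithm needs a bandwidth satisfying (4), and we have not given a rule for choosing it from the data. Finally, our lower bounds allow the parameter dimension to exceed $d$. If $d$ is known, the proof of Theorem 4.1 applies with $n=d$ in both Step 4 and the definition of $\omega$, but Step 4 is then no longer convex, and the best rate attainable efficiently is not determined here.

## REFERENCES

1. Aamari E, Berenfeld C. A theory of stratification learning. Preprint, 2024.
2. Arias-Castro E, Chau PA. Minimax estimation of distances on a surface and minimax manifold learning in the isometric-to-convex setting. arXiv:2011.12478.
3. Bochnak J, Coste M, Roy M-F. *Real Algebraic Geometry*. Springer, 1998.
4. Bokor Y, Turner K, Williams C. Towards stratified space learning: linearly embedded graphs. arXiv:2101.04375.
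5. Bokor Bleile Y. Towards stratified space learning: 2-complexes. arXiv:2305.02724.
6. Bungert L, Slepčev D. Convergence of graph Dirichlet energies and graph Laplacians on intersecting manifolds of varying dimensions. arXiv:2509.24458.
7. Chaudhury KN, Khoo Y, Singer A. Global registration of multiple point clouds using semidefinite programming. *SIAM J. Optim.* 2015; arXiv:1306.5226.
8. Connelly R, Gortler SJ, Theran L. Affine rigidity and conics at infinity. arXiv:1605.07911.
9. Donoho DL, Grimes C. Hessian eigenmaps: locally linear embedding techniques for high-dimensional data. *Proc. Natl. Acad. Sci. USA* 2003.
10. García Trillos N, He P, Li C. Large sample spectral analysis of graph-based multi-manifold clustering. arXiv:2107.13610.
11. Gortler SJ, Gotsman C, Liu L, Thurston DP. On affine rigidity. arXiv:1011.5553.
12. Hoffman AJ. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 1952.
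13. Lin L. Avoiding unwanted results in locally linear embedding: a new understanding of regularization. arXiv:2108.12680.
14. Little AV, Maggioni M, Rosasco L. Multiscale geometric methods for data sets I: multiscale SVD, noise and curvature. *Appl. Comput. Harmon. Anal.* 2017.
15. Nash J. $C^1$ isometric imbeddings. *Ann. of Math.* 1954.
16. Roweis ST, Saul LK. Nonlinear dimensionality reduction by locally linear embedding. *Science* 2000.
17. Singer A, Wu H-T. Vector diffusion maps and the connection Laplacian. *Comm. Pure Appl. Math.* 2012.
18. Stein EM. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.
19. Sturm JF. Error bounds for linear matrix inequalities. *SIAM J. Optim.* 2000.
20. Tanigawa S. Singularity degree of the positive semidefinite matrix completion problem. *SIAM J. Optim.* 2017.
21. Tenenbaum JB, de Silva V, Langford JC. A global geometric framework for nonlinear dimensionality reduction. *Science* 2000.
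22. Weinberger KQ, Saul LK. Unsupervised learning of image manifolds by semidefinite programming. *Int. J. Comput. Vis.* 2006.
23. Ye Q, Zha H, Li R-C. Analysis of an alignment algorithm for nonlinear dimensionality reduction. *BIT* 2007.
24. Ye Q, Zhi W. Analysis of alignment algorithms with mixed dimensions for dimensionality reduction. *Numer. Linear Algebra Appl.* 2013.
25. Zha H, Zhang Z. Spectral properties of the alignment matrices in manifold learning. *SIAM Rev.* 2009.
26. Zhang Z, Zha H. Principal manifolds and nonlinear dimensionality reduction via tangent space alignment. *SIAM J. Sci. Comput.* 2004.
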